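# Two Sensors Identify a Post Non-Linear Mixture of Three or More Bounded Sources with Smooth Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sensors observe linear mixtures of an unknown number $N\ge3$ of independent bounded sources, through unknown continuous increasing distortions. We assume that the mixing matrix has no zero entry and no proportional columns, and that each source fills an interval. Near the relevant end of that interval, each source must have a smooth density, of power type or flat. Within this class, the law of the observations determines $N$, the mixing matrix, both distortions and all the source laws, up to order, scales and offsets. The sources need not be sparse, and the distortions need not be differentiable. When all gains are positive, regular variation of the distribution functions can replace the densities, and $N=2$ is allowed.

## 1 INTRODUCTION

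In Blind Source Separation (BSS), independent sources $s=(s_1,\dots,s_N)^T$ are seen only through an unknown mixing system. Square linear mixtures can be separated when at most one source is Gaussian [1]. With fewer sensors than sources the mixture cannot be inverted, but for non-Gaussian sources its matrix can still be identified [2, 3]. This rests on a factorization of the characteristic function, which a nonlinear sensor destroys.

In a Post Non-Linear (PNL) mixture [4], sensor $i$ delivers

$$e_i=f_i(w_i),\qquad w=As, \tag{1}$$

where $f_i$ is unknown. Babaie-Zadeh, Jutten and Nayebi [5] treated two bounded sources and two sensors geometrically. The support of $w$ is then a parallelogram, and they compensate analytic distortions by restoring its straight borders. They left open the case of more sources. Identifiability has since been studied for square mixtures of any size [6, 7], and for mixtures with more sensors than latent dimensions [8]. For more sources than sensors, the works we know require sources that are sparse or that are sometimes active alone [9, 10, 11].

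In this paper we keep two sensors and allow any number of sources, all active at once. The borders are then insufficient: with positive gains, continuous distortions can turn the support into a parallelogram whatever $N$ is (Section 4). We use instead the distribution of the points near the leftmost corner of the scatter plot. One ray per source leaves this corner, and the orders of the singularities along these rays reveal the mixing matrix. Two suitable rays then determine the distortions near the corner. A continuation argument, which needs no density, carries the conclusion across the whole plot.

## 2 PRELIMINARY ISSUES

A *model* is a system (1) with two sensors that satisfies the following conditions.

- The functions $f_1,f_2$ are continuous and strictly increasing. The sign of a decreasing sensor can be moved into $A$.
- The matrix $A$ is $2\times N$, with $N\ge2$. It has no zero entry and no two proportional columns.
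- The sources are independent, the support of each is an interval of positive length, and $w_1$ is bounded below.

Bounded sources always give a bounded $w_1$. After scaling, shifting and ordering the sources, we may write

$$w_1=\sum_{j=1}^N s_j,\qquad w_2=\sum_{j=1}^N c_js_j,\qquad c_1<\dots<c_N,\quad c_j\ne0, \tag{2}$$

where $s_j$ ranges from $0$ to some $b_j\le\infty$. We call the $c_j$ the *slopes*.

Two models are *equivalent* if they have the same $N$ and, for some $a,b>0$, each $\tilde s_j$ has the law of $as_j$, $\tilde c_j=bc_j$, and $\tilde f_1(aw_1)=f_1(w_1)$, $\tilde f_2(abw_2)=f_2(w_2)$. These two scales cannot be observed.

Let $F_j$ be the distribution function of $s_j$. We say that the *edge* of $s_j$ at $0$ is:

- *regular*, of index $\alpha_j\in(0,\infty)$, if $F_j(rt)/F_j(r)\to t^{\alpha_j}$ as $r\to0$, for every $t>0$;
- of *power type* if, on some $(0,\varepsilon)$, $s_j$ has a $C^\infty$ density with $p_j(t)\sim k_jt^{\alpha_j-1}$ and $p_j^{(n)}(t)=O(t^{\alpha_j-1-n})$ for all $n$, where $k_j,\alpha_j>0$;
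- *flat* if, on some $(0,\varepsilon)$, $s_j$ has a positive $C^\infty$ density, and $F_j(t)=O(t^n)$ for all $n$;
- *smooth* if it is of power type or flat.

An edge of power type is regular. We write $\Lambda=\sum_j\alpha_j$.

**Theorem 1 (main theorem).** *Suppose that two models give the same law to $(e_1,e_2)$. They are equivalent in each of the following cases, where the conditions on the sources apply to both models.*

*(a) $N\ge3$, and all edges are smooth.*

*(b) The slopes $c_j$ have the same sign, and all edges are regular.*

*(c) The sources are bounded, with regular edges and with bounded densities that are positive almost everywhere on their ranges, and $A$ lies outside a Lebesgue null set. This set, described in Section 3.4, depends only on the lengths of the ranges in the first model.*

*Moreover, regular edges alone imply that the two models have the same $N$, the same indices, and the same slopes up to a common positive factor.*

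**Remark 1:** Uniform, arcsine, beta, gamma, Weibull and truncated Gaussian laws have edges of power type. Log-normal laws have flat edges. Cases (a) and (b) allow sources that are unbounded on one side.

**Remark 2:** In case (a), a source may have atoms or a singular part away from its edge. In case (b), it need not have a density anywhere.

**Remark 3:** For $N>2$, the individual source values cannot be recovered, even with linear sensors. The theorem gives their laws, and it gives the linear mixtures $w_1,w_2$ sample by sample.

We denote points of the $(w_1,w_2)$ plane by $(x,y)$. Let $\mu$ be the law of $w$. Its support $K$ is a convex polygon, possibly unbounded, which coincides near the origin with the cone $c_1x\le y\le c_Nx$. We regard the law $\mu_j$ of $s_j$ also as a measure on the *ray* $\{(t,c_jt):t\ge0\}$, so that $\mu=\mu_1*\dots*\mu_N$. Tildes refer to the second model.

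The map $h_i=\tilde f_i^{-1}\circ f_i$ extends to an increasing homeomorphism between the closures in $[-\infty,\infty]$ of the ranges of $w_i$ and $\tilde w_i$. The map $h(x,y)=(h_1(x),h_2(y))$ sends $\mu$ to $\tilde\mu$.

Clearly $h_1(0)=0$. Also $h_2(0)=0$, since in both models $w_2\to0$ as $w_1\to0$. Vertical sections of $K$ go to vertical sections of $\tilde K$, so for small $x\ge0$,

$$h_2(c_1x)=\tilde c_1h_1(x),\qquad h_2(c_Nx)=\tilde c_{\tilde N}h_1(x). \tag{3}$$

We use Titchmarsh's theorem in the following form, obtained by truncation from [12, Theorem 4.3.3]. *Let $D,E$ be finite complex measures on $[0,\infty)$, with $0$ in the support of $E$. If $D*E=0$ on $[0,x_0)$, then $D=0$ on $[0,x_0)$.*

Two lemmas prepare the proof. The first is a local counterpart of the uniqueness theorems for linear mixtures in [2].

**Lemma 1.** *Suppose that $\mu=\tilde\mu$ on $\{x<x_0\}$, where $0<x_0\le\infty$. Then $\tilde N=N$, $\tilde c_j=c_j$, and $\tilde\mu_j=C_j\mu_j$ on $[0,x_0)$, for positive constants with $\prod_jC_j=1$.*

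**Proof:** The supports agree near the origin, so $\tilde c_1=c_1$. Put $z=y-c_1x$ and write $\mu=\mu_1*\kappa$, where $\kappa$ is the convolution of the other factors. On the support of $\kappa$ we have $z\ge(c_2-c_1)x\ge0$. Hence $\kappa$, conditioned on $z\le\delta$, concentrates at the origin as $\delta\to0$. With $m(\delta)=\kappa\{z\le\delta\}=\mu\{z\le\delta\}>0$, we get

$$\frac1{m(\delta)}\int_{z\le\delta}\varphi(x)\,d\mu\longrightarrow\int\varphi\,d\mu_1 \tag{4}$$

for every bounded continuous $\varphi$.

Apply (4) to both models, with $\varphi$ compactly supported in $(-\infty,x_0)$. Taking $\varphi\ge0$ with $\varphi(0)>0$ shows that $m(\delta)/\tilde m(\delta)$ has a limit $C_1\in(0,\infty)$. Taking general $\varphi$ then gives $\tilde\mu_1=C_1\mu_1$ on $[0,x_0)$.

It follows that $\mu_1*(\kappa-C_1\tilde\kappa)=0$ on $\{x<x_0\}$. Take the Fourier transform in $z$ alone. For each frequency, Titchmarsh's theorem in the variable $x$ cancels $\mu_1$. Thus $\kappa=C_1\tilde\kappa$ on $\{x<x_0\}$.

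Repeat the argument with $\kappa$ and $\tilde\kappa$, an empty convolution being the unit mass at the origin. The supports show that the two lists of slopes run out together. The last equality obtained is $\prod_jC_j=1$. ∎

The second lemma locates the singularities of $\mu$ and measures their order in the Sobolev spaces $H^q$. For pure powers with integer indices, such singularities are familiar from multivariate spline theory [13]. Recall that $C^\infty$ diffeomorphisms preserve local membership of $H^q$.

**Lemma 2.** *Suppose that every source has a positive $C^\infty$ density on $(0,\varepsilon)$. In the strip $0<x<\varepsilon$:*

1. *The density of $w_1$ is positive and $C^\infty$. Off the rays, $\mu$ has a $C^\infty$ density, which is positive inside the cone.*
2. *If all edges are of power type, then $\mu$ is in $H^q$ near a given point of the $l$-th ray if and only if $q<\Lambda-\alpha_l-\frac12$.*

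*The same holds, with $\varepsilon=\infty$, for the infinite measures $\mu_j=t^{\alpha_j-1}dt$.*

**Proof:** Fix $P=(x_0,y_0)$ in the strip. We may cut off each density smoothly between $x_0$ and $\varepsilon$ without changing $\mu$ near $P$. With another smooth cutoff, write $p_j=u_j+v_j$, where $u_j$ is supported in a small interval $[0,\eta]$ and $v_j\in C_c^\infty(0,\infty)$. Expanding the convolution gives three kinds of terms.

- A term containing two factors $v_j$ is $C^\infty$ on the plane, because their rays are not parallel.
- A term containing exactly one $v_j$ is supported within $O(\eta)$ of the $j$-th ray.
- The term with no $v_j$ is supported within $O(\eta)$ of the origin.

For small $\eta$, this proves smoothness off the rays. For the density of $w_1$, one factor $v_j$ is enough. An interior point of the cone is the image of a source vector with all coordinates in $(0,\varepsilon)$, near which the source density is bounded below. This gives positivity.

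Now let $P$ lie on the $l$-th ray. Near $P$, the measure $\mu$ differs by a smooth function from the term $g$ whose factors are $v_l$ and the $u_j$, $j\ne l$. Put $z=y-c_lx$, $d_j=c_j-c_l$ and $\lambda_l=\Lambda-\alpha_l$. In the coordinates $(x,z)$,

$$\hat g(\omega,\rho)=\hat v_l(\omega)\prod_{j\ne l}\hat u_j(\omega+d_j\rho).$$

The function $|\xi|^{\alpha_j}\hat u_j(\xi)$ has nonzero limits as $\xi\to\pm\infty$. To see this, substitute $t=\tau/|\xi|$ in the Fourier integral and split it with a fixed cutoff near $\tau=1$. Integrate the outer part by parts more than $\alpha_j$ times. The bounds on the derivatives of $p_j$ give local convergence of the rescaled derivatives, and they justify dominated convergence. So the limits exist and depend only on $k_j$ and $\alpha_j$. They can therefore be computed on $k_jt^{\alpha_j-1}e^{-t}$, whose transform is a nonzero multiple of $(1+i\xi)^{-\alpha_j}$.

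Since $\hat v_l$ decreases rapidly, for every $n$ we have

$$|\hat g(\omega,\rho)|\le C_n(1+|\omega|)^{-n}(1+|\rho|)^{-\lambda_l}. \tag{5}$$

Hence $g\in H^q$ for $q<\lambda_l-\frac12$.

Conversely, let $\chi(x)\ge0$ be a smooth bump around $x_0$. The $z$-marginal of $\chi g$ has Fourier transform

$$\frac1{2\pi}\int\hat\chi(-\omega)\,\hat g(\omega,\rho)\,d\omega .$$

Multiply this by $\rho^{\lambda_l}$ and let $\rho\to+\infty$. By (5) and dominated convergence, the limit is a nonzero multiple of $\int\chi v_l>0$. So this marginal is not in $H^{\lambda_l-1/2}$, and neither is the compactly supported distribution $\chi g$.

Splitting the $u_j$ again, with a smaller $\eta$, shows that $g$ is smooth off $z=0$. Since the support of $\chi$ can be arbitrarily small, $g$ is not in $H^{\lambda_l-1/2}$ in any neighborhood of $P$. ∎

## 3 IDENTIFYING THE MIXTURE

We prove Theorem 1 by (i) finding the mixing matrix at the corner, (ii) showing that $h$ is linear near the corner, and (iii) extending this to the whole plot. Case (c) replaces step (ii) by an argument on the border.

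### 3.1 Finding the mixing matrix

Assume that all edges are regular, and let $G(r)=P(w_1\le r)$. As $r\to0$, the law of $s_j/r$, divided by $F_j(r)$, converges vaguely on $[0,\infty)$ to $\alpha_jt^{\alpha_j-1}dt$. Taking products gives $G(r)\sim C\prod_jF_j(r)$, and so $G(rx)/G(r)\to x^\Lambda$.

It also shows that the law of $w/r$, divided by $G(r)$, converges vaguely to a measure $\nu$. This is the image under (2) of a multiple of $\prod_jt_j^{\alpha_j-1}dt$, normalized by $\nu\{x\le1\}=1$.

We have $\tilde G(h_1(r))=G(r)$. Since $\tilde G$ is increasing and $\tilde G(rx)/\tilde G(r)\to x^{\tilde\Lambda}$,

$$\frac{h_1(rx)}{h_1(r)}\longrightarrow x^\gamma,\qquad\gamma=\Lambda/\tilde\Lambda. \tag{6}$$

By monotonicity, the convergence is locally uniform on $[0,\infty)$. By (3), the maps $h(rx,ry)/h_1(r)$ then converge, locally uniformly on the cone, to

$$\Phi(x,y)=\big(x^\gamma,\ \beta_\pm\operatorname{sign}(y)|y|^\gamma\big).$$

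Here $\beta_+>0$ is used for $y>0$ and $\beta_->0$ for $y<0$. Only one of them is needed if all slopes have the same sign. Passing to the limit in the relation between $\mu$ and $\tilde\mu$, we find that $\Phi$ sends $\nu$ to $\tilde\nu$.

Off the axes, $\Phi$ is a $C^\infty$ diffeomorphism, and no ray lies on an axis. By Lemma 2, $\Phi$ matches the rays of $\nu$ with those of $\tilde\nu$, in order, and preserves their Sobolev thresholds. Therefore $\tilde N=N$ and

$$\Lambda-\alpha_j=\tilde\Lambda-\tilde\alpha_j,\qquad j=1,\dots,N. \tag{7}$$

Summing (7) gives $(N-1)\Lambda=(N-1)\tilde\Lambda$. Hence $\gamma=1$ and $\tilde\alpha_j=\alpha_j$.

If the slopes have both signs, the densities of $\nu$ and $\tilde\nu$ are continuous and positive at $(1,0)$. Their ratio there equals $\beta_+$ when computed from above and $\beta_-$ when computed from below. So $\beta_+=\beta_-$.

In every case, $\tilde c_j=\beta c_j$ for a single $\beta>0$. This proves the last assertion of Theorem 1. Whenever the edges are regular, we now rescale $\tilde w_2$ so that $\tilde c_j=c_j$.

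### 3.2 Compensating near the corner

In cases (a) and (b), we show that the two scales can be chosen so that

$$h\text{ is the identity on }K\cap\{x\le\varepsilon\}\text{ for some }\varepsilon>0. \tag{8}$$

#### 3.2.1 Regular edges

Suppose that $h_2(c_jx)=c_jh_1(x)$ holds, for small $x$, for two slopes of the same sign. Let $\theta\in(0,1)$ be their ratio. Eliminating $h_2$, as in [5], gives $h_1(\theta x)=\theta h_1(x)$. For small $x,x'>0$, equation (6) with $\gamma=1$ yields

$$\frac{h_1(x)}{h_1(x')}=\frac{h_1(\theta^nx)}{h_1(\theta^nx')}\longrightarrow\frac{x}{x'}.$$

Thus $h_1$ is linear near $0$. Rescale the second model so that its slope is $1$. Then (3) gives (8).

In case (b), the two borders in (3) provide the required pair of slopes.

Consider case (a) when all edges are of power type. By Lemma 2 and the relation $\tilde G\circ h_1=G$, the function $h_1$ is $C^\infty$, with positive derivative, for small $x>0$. By (3), the same holds for $h_2$ at small $y\ne0$ in its domain. So near the corner $h$ maps the singular rays of $\mu$ to those of $\tilde\mu$, in order. That is, $h_2(c_jx)=c_jh_1(x)$ for *every* $j$. Since $N\ge3$, two slopes have the same sign, and (8) follows.

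#### 3.2.2 A flat edge

It remains to treat case (a) when some edge is flat. This argument needs neither Section 3.1 nor $N\ge3$. Exchanging the models and changing $y$ into $-y$ if necessary, we may assume that the flat source is $s_j$ with $j\ne1$. The function $m$ of (4) satisfies

$$0<m(\delta)\le F_j\big(\delta/(c_j-c_1)\big),$$

so $m(\delta)=O(\delta^n)$ for all $n$.

As above, $h$ is smooth near the lower border for small $x>0$. Write $z=y-c_1x$ and $\tilde z=h_2(y)-\tilde c_1h_1(x)$. By (3),

$$\tilde z=z\,\big(D(x)+o(1)\big),\qquad D(x)=\frac{\tilde c_1}{c_1}h_1'(x)>0,$$

as $z\to0$, locally uniformly in $x$. Also, $\tilde z$ increases with $z$.

Suppose that $D$ is not constant. Choose compact intervals $J,J'$ of positive length and numbers $d<d'$, with $D<d$ on $J$ and $D>d'$ on $J'$. For small $\delta$, (4) gives

$$m(\delta)\le C\,\mu\{x\in J,\ z\le\delta\}\le C\,\tilde m(d\delta).$$

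In the second model, (4) applied to the interval $h_1(J')$ gives in the same way

$$\tilde m(d'\delta)\le C\,m(\delta).$$

Thus $m(\delta d/d')\ge C^{-2}m(\delta)$ for all small $\delta$. Iteration bounds $m$ below by a power of $\delta$, which is a contradiction.

So $h_1$ is linear near $0$, and by (3) $h_2$ is linear on each side of $0$. If both sides occur, their coefficients agree, because both densities are continuous and positive across $y=0$ by Lemma 2. Rescaling gives (8).

### 3.3 Leaving the corner

The next lemma uses no assumption on the edges.

**Lemma 3.** *If (8) holds, then $h$ is the identity on $K$, and the two models have the same slopes and the same source laws.*

**Proof:** Let $X=\sum_jb_j\le\infty$. Let $x_0>0$ be the supremum of the $t<X$ such that $h$ is the identity on $K\cap\{x\le t\}$. Suppose that $x_0<X$.

By continuity, $h$ is the identity on $K\cap\{x\le x_0\}$. In particular, $h_2$ fixes each point of the section $S=\{y:(x_0,y)\in K\}$, which is an interval of positive length. Also $\mu=\tilde\mu$ on $\{x<x_0\}$.

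By Lemma 1 the slopes agree, and the signed measures $D_j=\tilde\mu_j/C_j-\mu_j$ are supported in $[x_0,\infty)$. Since $\prod_jC_j=1$, the measure $\tilde\mu$ is the convolution of the $\mu_j+D_j$. Terms with two factors $D_j$ vanish on $\{x<2x_0\}$, so there

$$\tilde\mu-\mu=\sum_j\Delta_j,\qquad\Delta_j=D_j*\kappa_j, \tag{9}$$

where $\kappa_j$ is the convolution of the $\mu_i$, $i\ne j$. The part of $\Delta_j$ in $\{x\le x_0+\eta\}$ lies within $O(\eta)$ of the point $(x_0,c_jx_0)$. Just beyond $x_0$, then, the two laws can differ only near these $N$ points.

*First, we extend $h_1$.* Choose a compact interval $B$ of positive length in the interior of $S$, containing none of the numbers $c_jx_0$. For small $\eta<x_0$, the rectangle $[x_0,x_0+\eta]\times B$ lies in $K$, and $\mu=\tilde\mu$ on it. For $x$ slightly larger than $x_0$,

$$\mu\big((x_0,x]\times B\big)=\tilde\mu\big((x_0,h_1(x)]\times B\big)=\mu\big((x_0,h_1(x)]\times B\big).$$

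Every nonempty open rectangle in $K$ has positive mass, so $h_1(x)=x$. After reducing $\eta$, $h_1$ is the identity on $[0,x_0+\eta]$.

*Next, we extend the source laws.* If $b_j<x_0$, then $\tilde\mu_j$ vanishes on $(b_j,x_0)$. Its support is an interval, so $D_j=0$. Hence $c_jx_0\in S$ whenever $D_j\ne0$.

Cut the $y$-axis at one point strictly between each two consecutive heights $c_jx_0$ with $D_j\ne0$. The cut points lie in $S$, so $h_2$ fixes them. If $B_j$ is the resulting interval around $c_jx_0$, then

$$\mu(E\times B_j)=\tilde\mu(E\times B_j)\quad\text{for all Borel }E\subset[0,x_0+\eta).$$

For small $\eta$, (9) turns this into the statement that the $x$-marginal of $\Delta_j$ vanishes on $[0,x_0+\eta)$. That marginal is the convolution of $D_j$ with the law of $\sum_{i\ne j}s_i$. By Titchmarsh's theorem, $D_j=0$ on $[0,x_0+\eta)$. Therefore $\mu=\tilde\mu$ on $\{x<x_0+\eta\}$.

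*Finally, we extend $h_2$.* The function $Q(y)=P(w_1<x_0+\eta,\ w_2\le y)$ now satisfies $Q\circ h_2=Q$. It is strictly increasing on the projection of $K\cap\{x<x_0+\eta\}$ onto the $y$-axis, which is an interval. So $h_2$ is the identity there.

This contradicts the definition of $x_0$. Hence $x_0=X$, so $h$ is the identity on $K$ and $\mu=\tilde\mu$. Lemma 1 with $x_0=\infty$ completes the proof, since proportional probability laws are equal. ∎

Cases (a) and (b) of Theorem 1 are now proved.

### 3.4 Going round the border

Consider case (c). By (b), we may assume that the slopes have both signs. On the border of $K$, let $\sigma$ exchange the two ends of each vertical chord, and let $\tau$ do the same for horizontal chords. Then $T=\tau\circ\sigma$ is a piecewise linear, orientation-preserving circle homeomorphism. This map goes back to John [14] and is also called the chess billiard [15]. The exceptional matrices in (c) are those for which $T$ has a whole arc of periodic points.

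*Suppose that there is no such arc.* In both models, $w_1$ and $w_2$ have continuous densities that are positive inside their ranges. So $h_1$ and $h_2$ are $C^1$ there, with positive derivatives.

The leftmost, rightmost, highest and lowest vertices of $K$ go to the corresponding vertices of $\tilde K$. Near every other border point, $h$ is a $C^1$ diffeomorphism. Thus $h$ matches the sides of the two polygons in order. Corresponding sides have the same slope by Section 3.1, so $h_1'(x)=h_2'(y)$ along each open side.

Call this common value $u$. Since the slopes have both signs, every border point has at least one coordinate inside its range. Hence $u$ extends continuously to the whole border. It is invariant under $\sigma$ and $\tau$, and so under $T$.

We now use Poincaré's classification of circle homeomorphisms [16, Chapter 11]. If $T$ has no periodic point, all orbits have the same limit set, so $u$ is constant. Otherwise some power $T^n$ has fixed points, and each of its orbits converges to one of them. There are finitely many, since $T^n$ is piecewise linear and fixes no arc. Then $u$ takes finitely many values and is again constant. So $h$ is linear, and Lemma 3 applies after rescaling.

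*The exceptional set is null.* Adding $t$ times the first row of $A$ to the second amounts to keeping $K$ and $\sigma$, and replacing the horizontal chords by the chords $y+tx=\text{constant}$. Let $t$ vary in an interval where no $c_j+t$ vanishes. By convexity, the images $T_t(P)$ all move strictly in the same direction, except for two points $P$ whose images stay fixed.

Choose lifts of $T_t$ to the real line that are continuous in $t$. For $t\ne t'$, their $n$-th iterates differ except possibly above those two points. So, given an interval with rational ends and integers $n\ge1$ and $p$, at most one $t$ makes the $n$-th iterate a translation by $p$ turns on that interval. Only countably many $t$ are therefore exceptional. The exceptional set of matrices is Borel, and Fubini's theorem shows that it is null. Theorem 1 is proved. ∎

### 3.5 Estimating the matrix from ranks

For $\vartheta=(N,c,\alpha)$, normalized by $\max_j|c_j|=1$, let $C_\vartheta$ be the copula of $\nu$ restricted to $\{x\le1\}$. From $n$ independent observations, keep the $k_n$ with the smallest values of $e_1$. Let $\hat C$ be their empirical copula, with ties broken arbitrarily.

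**Corollary 1.** *Suppose that all edges are regular, and that the true $\vartheta$ lies in a known compact set $\Theta$ of admissible parameters, which may contain several values of $N$. If $k_n\to\infty$ and $k_n/n\to0$, any minimizer of $\|\hat C-C_{\vartheta'}\|_\infty$ over $\vartheta'\in\Theta$ converges in probability to $\vartheta$.*

**Proof:** By regular variation, we can choose $r_n\to0$ with $nG(r_n)\sim k_n$. The retained sample differs by $o_P(k_n)$ points from the sample of points with $w_1\le r_n$. Given their number, the latter are independent. After division by $r_n$, their common law tends to $\nu$ restricted to $\{x\le1\}$, which has continuous marginals. Ranks are unchanged by $f_1$ and $f_2$, so $\hat C\to C_\vartheta$ uniformly, in probability.

The map $\vartheta\mapsto C_\vartheta$ is continuous, since the restricted measure is a linear image of a Dirichlet law. It is also injective. Indeed, equal copulas give a component-wise increasing homeomorphism between the restricted measures, and Section 3.1 uses only the laws near the corner. Compactness of $\Theta$ gives the result. ∎

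## 4 EXAMPLES

**Sine and triangle waves.** The experiment of [5] mixes these two signals with positive gains. Their amplitude laws are arcsine and uniform, with edges of power type and indices $1/2$ and $1$. Case (b) covers this mixture. By case (a), identifiability persists when any number of further independent waves of these kinds reach the same two sensors, with nonzero gains of any signs and distinct slopes.

**Borders do not count the sources.** For bounded sources and positive slopes, $K$ lies between the graphs of two increasing functions $L\le U$ that meet only at the ends. So $U^{-1}\circ L$ is a homeomorphism of an interval that moves every interior point to the left. Any two such maps are conjugate by an increasing homeomorphism.

Given two such polygons, let $h_1$ be this conjugacy and put $h_2=\tilde U\circ h_1\circ U^{-1}$. Then $h_2\circ U=\tilde U\circ h_1$ and $h_2\circ L=\tilde L\circ h_1$, so $h(K)=\tilde K$. In particular, $K$ can be mapped onto a parallelogram for every $N$.

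**Borders can fail for analytic distortions too.** The function $\varphi(t)=t+0.1\sin2\pi t$ is odd and increasing, and $\varphi(1-t)=1-\varphi(t)$. So $(\varphi,\varphi)$ preserves the square $|x|+|y|\le1$. The theorem of [5] thus needs an extra condition on the matrix; compare the "absolutely degenerate" matrices excluded in [6]. Case (a) has no such exception.

**The third source matters at the corner.** Take $N=2$ with slopes $\pm1$. Uniform sources on $[0,1]$ give the density $\frac12$ on $|y|<x<1$. Sources with density $\frac2{\sqrt\pi}e^{-t^2}$ on $t>0$ give the density $\frac2\pi e^{-(x^2+y^2)/2}$ on $|y|<x$. Define the odd function $\psi$ by

$$\psi^{-1}(t)=\frac2{\sqrt\pi}\int_0^te^{-v^2/2}\,dv .$$

On $\{x<1\}$, the nonlinear map $(\psi,\psi)$ sends the first law exactly to the second. For two slopes of opposite signs, the corner alone may therefore fail to determine the distortions.

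**Gaps cannot be allowed in general.** With bounded sources, add to $s_1$ an independent variable equal to $0$ or $R$ with equal probabilities. For large $R$, the plot consists of two clusters whose projections on both axes are disjoint. Any change of $R$ that keeps them so can be absorbed by $f_1$ and $f_2$.

## 5 CONCLUSION

For nonzero gains, distinct slopes and bounded sources that fill intervals and have smooth edges, two unknown monotone sensors identify a mixture of any number $N\ge3$ of independent sources. For positive gains, regular edges are enough. With regular edges and gains of any signs, the number of sources and the mixing matrix are determined by the leftmost corner of the plot.

We have not treated zero gains, which would include separate noise at each sensor, or sources that are unbounded in both directions. For slopes of both signs, we do not know whether regular edges alone determine the distortions. Corollary 1 gives consistency without a rate, and the corner holds few points when $\Lambda$ is large.
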